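# Expected Utility Duality for the Entropic Penalty Beyond Random Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Key Words.** Stochastic programming, entropic penalty, expected utility, Lagrangian duality, nonanticipative multipliers, regret.

## ABSTRACT

Ben-Tal identified the dual of the entropic penalty problem, for convex programs with a random right-hand side, as maximization of the expected exponential utility of the Lagrangian dual function. For other random constraints the penalty problem need not be convex, and this dual can have a gap. We close the gap by letting the dual decision-maker revise the multipliers along $N$ independent observations. The resulting problem is concave, and it is Ben-Tal's dual when $N=1$.

Suppose that the data are convex and lower semicontinuous in the decision, the objective has compact level sets, and the one-period dual objective is finite. Then the dual value per period tends to the value of the penalty problem, and one multiplier rule attains the limit. No constraint qualification and no convexity in the random parameter are needed.

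For calm convex programs whose random part is Lipschitz in a bounded linear image of the decision, the gap is at most $RLD/\sqrt N$. Here $R$ is the calmness constant, $L$ the Lipschitz constant and $D$ the radius of that image. This is the exact worst case for every $N$. Right-hand side duality is the case $L=0$.

## INTRODUCTION

We study duality for the stochastically constrained program

$$\text{(SP)}\qquad \inf\{g_0(x):\ x\in X,\ g(x,b)\le 0\},$$

where $g$ has $m$ components and the random vector $b$ has law $\mu$. Ben-Tal [3] proposed to replace it by

$$\text{(DP)}\qquad v=\inf_{x\in X}\{g_0(x)+pP_E(x)\},\qquad P_E(x)=\inf\Big\{I(\nu):\int g(x,b)\,d\nu(b)\le0\Big\}.$$

Here $p>0$, and $I(\nu)$ is the entropy of the law $\nu$ relative to $\mu$. Put

$$\ell_b(x,y)=g_0(x)+y^Tg(x,b),\qquad U(t)=-e^{-t/p}.$$

The main theorem of [3], Theorem 4, concerns well-posed convex programs with a random right-hand side (RHS), that is, $g(x,b)=c(x)-b$. It identifies the dual of (DP) as

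$$\text{(DD-EU)}\qquad \max_{y\ge0}\ EU\Big(\inf_{x}\ell_b(x,y)\Big).$$

The RHS structure is used twice in its proof. It makes the saddle function of (DP) convex in $x$, and it allows the infimum to pass inside the expectation. Both steps can fail when a coefficient of $x$ is random.

Ben-Tal and Teboulle extended the theory to other utilities and to $\phi$-divergences [4], [5], [6]. To our knowledge their strong duality results of this type retain the RHS structure. Joint minimization over a decision and a law has since been studied as Rockafellian relaxation [20] and as distributionally favorable optimization. Jiang and Xie [12] point out that the latter is typically nonconvex, study when it is intractable, and give mixed-integer convex formulations. We know of no earlier exact expected utility dual of (DP) for general convex stochastic constraints.

Our dual keeps the utility and the order of operations in (DD-EU). Let $b_1,b_2,\dots$ be independent copies of $b$, and let the multiplier $y_j\ge0$ depend on $b_1,\dots,b_{j-1}$ only. Consider

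$$(\mathrm D_N)\qquad \sup_{y}\ EU\Big(\inf_{x\in X}\sum_{j=1}^N\ell_{b_j}(x,y_j)\Big),$$

and write its value as $U(Nd_N)$. Chapter 1 shows that $d_N\le v$, and Chapter 2 collects the facts about entropy that we need.

The duality theorem is proved in Chapter 3. It assumes that the data are lower semicontinuous in $x$ on a closed set $X$, that $g_0$ has compact level sets, and that the objective of (DD-EU) is finite for all $y\ge0$. *If the program is also convex in $x$, then the value of (DP) is the largest long-run certainty equivalent available to an expected utility maximizer with risk aversion $1/p$:*

$$v=\max_y\ \liminf_{N\to\infty}\ \frac1N\,U^{-1}EU\Big(\inf_{x\in X}\sum_{j=1}^N\ell_{b_j}(x,y_j)\Big).$$

This covers, for example, every linear program over a polytope whose matrix and right-hand side are jointly Gaussian or bounded. Without convexity, the same formula gives the value of (DP) with randomized decisions.

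Chapter 4 treats finite $N$ for calm convex programs with a Lipschitz random part. It proves $v-d_N\le RLD/\sqrt N$ under the boundedness condition stated in the abstract, and a bound of order $(\log N)/N$ for strongly convex $g_0$. Ben-Tal's duality follows on taking $L=0$ and $N=1$.

Chapter 5 shows that the first bound is exact and that the order of the second is optimal. It also gives a linear program in one variable for which $d_N<v$ for every $N$. Thus the passage to the limit cannot be avoided. We make no claim of computational efficiency, since the variables of $(\mathrm D_N)$ are functions.

Several ideas are borrowed.

- Playing best responses against exponential weights is Freund and Schapire's method of proving the minimax theorem [10].
- Chapter 4 adapts the regularized-leader analysis of online convex optimization, with its logarithmic version [11] and its use of predictable parts of the loss [16]. The passage from pathwise regret bounds to probabilistic bounds is developed in [17].
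- Lower bounds that improve with the sample size are familiar in risk-neutral stochastic programming [14].
- Errors of order $N^{-1/2}$ occur in repeated games with incomplete information [2], [15]. A many-sample limit also removes the effect of convexification in the betting problem of Ram and Ramdas [18].

The contribution here is the dual $(\mathrm D_N)$, its exactness for (DP), and the determination of its worst-case gap.

## CHAPTER 1 - PRICE RULES AND THE N-PERIOD DUAL PROBLEM

Throughout, $X\subset\mathbb R^n$ is a nonempty Borel set and $b$ takes values in a Euclidean space $B$. The functions $g_0:X\to\mathbb R$ and $g:X\times B\to\mathbb R^m$ are Borel. We call (SP) *convex* if $X$, $g_0$ and every $g_i(\cdot,b)$ are convex.

We put $I(\nu)=\int\log(d\nu/d\mu)\,d\nu$ if $\nu\ll\mu$, and $I(\nu)=\infty$ otherwise. Integrals in constraints are required to converge absolutely. The norm $|\cdot|$ is Euclidean, $\mathbf 1$ is the vector of ones, and $e_i$ is the $i$-th unit vector.

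The certainty equivalent of a random variable $Z$ is

$$C(Z)=U^{-1}EU(Z)=-p\log Ee^{-Z/p}.$$

It is monotone, commutes with adding constants, and is additive over independent summands. The saddle function of [3] is, after rescaling $y$,

$$k(x,y)=C(\ell_b(x,y)).$$

A *price rule* is a sequence $y=(y_j)_{j\ge1}$ of Borel maps $y_j:B^{j-1}\to\mathbb R^m_+$. In particular $y_1$ is constant. Define

$$h_N(y)=\inf_{x\in X}\sum_{j=1}^N\ell_{b_j}(x,y_j),\qquad d_N(y)=\frac1N\,C(h_N(y)),\qquad d_N=\sup_y d_N(y).$$

The strict sublevel sets of $h_N(y)$ are projections of Borel sets, so $h_N(y)$ is universally measurable.

Note that $h_N$ is the classical Lagrangian dual function of the scenario program

$$\inf\{Ng_0(x):\ x\in X,\ g(x,b_j)\le0,\ j=1,\dots,N\}.$$

It is concave in $y$. Hence $(\mathrm D_N)$ is a concave program, and $(\mathrm D_1)$ is (DD-EU).

We also need the *randomized* primal value

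$$\bar v=\inf\Big\{\int g_0\,d\pi+pI(\nu):\ \iint g\,d\pi\,d\nu\le0\Big\},$$

where $\pi$ ranges over the laws on $X$ with $g_0\in L^1(\pi)$.

**Proposition 1.**

(a) For every $N$, $d_N\le\bar v\le v$.

(b) If the rule $y$ follows $y'$ for $N$ periods and then starts afresh with $y''$, then

$$(N+M)\,d_{N+M}(y)\ge N d_N(y')+M d_M(y'').$$

In particular $d_{qN}\ge d_N$ for all integers $q\ge1$.

**Proof.** Point masses $\pi$ give $\bar v\le v$. Let $(\pi,\nu)$ be feasible with $I(\nu)<\infty$. Put $G(b)=\int g(x,b)\,d\pi(x)$ on the set $B_0$ where this integral converges absolutely, so that $\nu(B_0)=1$. For every fixed vector $z\ge0$, Jensen's inequality gives

$$\int_{B_0}e^{-z^TG/p}d\mu\ \ge\ \exp\Big(-\frac1p z^T\!\!\int G\,d\nu-I(\nu)\Big)\ \ge\ e^{-I(\nu)}.\tag{1}$$

On $B_0^N$ we have $h_N(y)\le N\int g_0\,d\pi+\sum_j y_j^TG(b_j)$. Integrate $e^{-h_N(y)/p}$ over $B_0^N$ in the order $b_N,\dots,b_1$, using (1) each time. This gives $d_N(y)\le\int g_0\,d\pi+pI(\nu)$ and proves (a).

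For (b), the infimum of a sum is at least the sum of the infima, and the two infima are independent. □

## CHAPTER 2 - DUAL REPRESENTATIONS OF THE PENALTY

We use two general theorems.

*Minimax theorem* [9]. Let $Z$ be a nonempty convex subset of a vector space, and let $Y\subset\mathbb R^m$ be nonempty, compact and convex. If $\Lambda:Z\times Y\to\mathbb R$ is convex in $z$ and affine in $y$, then $\inf_z\max_y\Lambda=\max_y\inf_z\Lambda$.

*Selection theorem* (Arsenin–Kunugui [13, Theorem 18.18]). If a Borel subset of a product of two Polish spaces has $\sigma$-compact vertical sections, then its projection on the first space is Borel, and it admits a Borel selection on that projection.

The next two lemmas are versions of classical entropy duality [3, Theorem 1], [8]. We prove them in the generality needed. For a Borel map $G:B\to(-\infty,\infty]^m$, let $B_G$ be the set where $G$ is finite, and put

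$$\mathcal N_G=\{\nu:\ I(\nu)<\infty,\ G\in L^1(\nu)\},\qquad \psi_G(y)=-p\log\int_{B_G}e^{-y^TG/p}d\mu .$$

Thus $\psi_G(y)=C(y^TG)$ if $G$ is finite or if all components of $y$ are positive. For $R>0$ let $Y_R=\{y\ge0:\ \mathbf 1^Ty\le R\}$.

**Lemma 1.** If $\mu(B_G)>0$, then

$$\psi_G(y)=\inf_{\nu\in\mathcal N_G}\Big\{pI(\nu)+y^T\!\!\int G\,d\nu\Big\},\tag{2}$$

$$\max_{y\in Y_R}\psi_G(y)=\inf_{\nu\in\mathcal N_G}\Big\{pI(\nu)+R\max_i\Big(\int G_i\,d\nu\Big)^+\Big\}.\tag{3}$$

**Proof.** Jensen's inequality, as in (1), gives "$\le$" in (2). For large $a$, take $d\nu$ proportional to $e^{-y^TG/p}1_{\{|G|\le a\}}d\mu$. The expression in braces then equals $-p\log\int_{\{|G|\le a\}}e^{-y^TG/p}d\mu$, which tends to $\psi_G(y)$ as $a\to\infty$. This proves (2), and the minimax theorem gives (3). □

Applying (2) to truncations gives the familiar inequality

$$\int F\,d\nu\le I(\nu)+\log Ee^{F}\qquad(F\ge0).\tag{4}$$

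**Lemma 2.** Suppose $Ee^{tG_i^-}<\infty$ for all $t>0$ and all $i$. Then, with $0\cdot\infty=0$,

$$\sup_{y\ge0}C(y^TG)\ \ge\ p\inf\Big\{I(\nu):\ \nu\in\mathcal N_G,\ \int G\,d\nu\le0\Big\}.$$

**Proof.** We may assume that the left side, $S$, is finite. Then $\mu(B_G)>0$. By dominated convergence $\psi_G$ is continuous on $\mathbb R^m_+$. It is at most $S$ on the interior, hence everywhere. By (3), for $R=1,2,\dots$ there is $\nu_R\in\mathcal N_G$ with

$$pI(\nu_R)+R\max_i\Big(\int G_i\,d\nu_R\Big)^+\le S+1/R.$$

The entropies are bounded, so the densities are uniformly integrable. A subsequence converges weakly in $L^1(\mu)$ to the density of a law $\nu$. By lower semicontinuity, $pI(\nu)\le S$.

Along this subsequence, truncation gives $\int G_i^+d\nu\le\liminf\int G_i^+d\nu_R$. For the negative parts, (4) gives

$$\int(G_i^--a)^+d\nu_R\le t^{-1}\Big[I(\nu_R)+\log Ee^{t(G_i^--a)^+}\Big],$$

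and the same bound holds for $\nu$. Let $a\to\infty$ and then $t\to\infty$. The tails are uniformly small, so $\int G_i^-d\nu_R\to\int G_i^-d\nu<\infty$. Hence $G\in L^1(\nu)$ and $\int G\,d\nu\le0$. □

## CHAPTER 3 - THE DUAL PROBLEM OF (DP) FOR GENERAL STOCHASTIC CONSTRAINTS

Write $H_y(b)=\inf_{x\in X}\ell_b(x,y)$. In this chapter we assume:

**(A1)** $X$ is closed, $g_0$ and all $g_i(\cdot,b)$ are lower semicontinuous, and the sets $\{x\in X:g_0(x)\le t\}$ are compact.

**(A2)** $EU(H_y(b))>-\infty$ for every $y\in\mathbb R^m_+$.

For lower semicontinuous data, both hold if $X$ is compact and $g_i(x,b)\ge-M(b)$, where $M\ge0$ has all exponential moments.

The main step is the construction of a nearly optimal price rule. The rule maintains a law $\pi_j$ over decisions, learned from past observations, and chooses $y_j$ as a good response to $\pi_j$.

**Lemma 3.** Under (A1) and (A2), for every real $\lambda<\bar v$ there are a price rule $y$ and a constant $\gamma\ge0$ such that

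$$Nd_N(y)\ge N\lambda-\gamma\qquad\text{for all }N.$$

**Proof.** *Step 1: compactification.* Each $H_y$ is Borel, by the selection theorem. By (A2), outside one Borel null set we have $H_{te_i}(b)>-\infty$ for all $i$ and all integers $t\ge0$. By concavity in $y$, all the $H_y(b)$ are finite there. We discard that null set.

Let $K=X\cup\{\infty\}$, a compact subset of the one-point compactification of $\mathbb R^n$, with a metric $\rho\le1$. Set $g_0(\infty)=\ell_b(\infty,y)=+\infty$. For $x\in X$,

$$\ell_b(x,y)=\tfrac12g_0(x)+\tfrac12\ell_b(x,2y)\ge\tfrac12g_0(x)+\tfrac12H_{2y}(b).$$

So (A1) makes $\ell_b(\cdot,y)$ lower semicontinuous on $K$. For a law $\pi$ on $K$ put

$$\Gamma(\pi,y)=C\Big(\int\ell_b(x,y)\,d\pi(x)\Big).$$

*Step 2: every $\pi$ satisfies $\sup_{y\ge0}\Gamma(\pi,y)\ge\bar v$.* If $\int g_0\,d\pi=\infty$, take $y=0$. Otherwise $\pi(X)=1$ and $g_0\in L^1(\pi)$. Put $M_i(b)=\int g_i(x,b)^-d\pi(x)$. From $tg_i\ge H_{te_i}-g_0$ we get

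$$tM_i(b)\le H_{te_i}(b)^-+\int|g_0|\,d\pi\qquad(t>0).\tag{5}$$

By (A2), $M_i$ has all exponential moments. Lemma 2 therefore applies to $G(b)=\int g(x,b)\,d\pi(x)$ and gives

$$\sup_{y\ge0}\Gamma(\pi,y)\ge\int g_0\,d\pi+p\inf\Big\{I(\nu):\nu\in\mathcal N_G,\ \int G\,d\nu\le0\Big\}.$$

For $\nu\in\mathcal N_G$, inequality (4) shows that $M_i\in L^1(\nu)$. Since $\int|g_i|\,d\pi=G_i+2M_i$, we have $g\in L^1(\pi\otimes\nu)$. The right side is thus at least $\bar v$.

*Step 3: finitely many prices suffice.* For integers $s\ge1$ and $x\in K$ define

$$\ell^s_b(x,y)=\inf_{x'\in X}\{\ell_b(x',y)+s\rho(x,x')\}.$$

This function is Borel in $b$ and $s$-Lipschitz in $x$. It lies between $H_y(b)$ and $H_y(b)+s$. By lower semicontinuity it increases to $\ell_b(x,y)$ as $s\to\infty$.

Define $\Gamma^s$ as $\Gamma$, with $\ell^s$ in place of $\ell$. The integrable function $e^{-H_y/p}$ dominates the exponentials involved. Hence $\Gamma^s(\cdot,y)$ is weakly continuous, and $\Gamma^s\uparrow\Gamma$.

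Fix a real $\lambda'\in(\lambda,\bar v)$. By Step 2, the open sets $\{\pi:\Gamma^s(\pi,y)>\lambda'\}$ cover the compact space of laws on $K$. They increase with $s$. So there are one integer $s$ and a finite set $Y\subset\mathbb R^m_+$ with

$$\max_{y\in Y}\Gamma^s(\pi,y)>\lambda'\qquad\text{for all }\pi.\tag{6}$$

*Step 4: the rule.* Choose $\eta,\delta>0$ with $\eta s^2/8+s\delta\le\lambda'-\lambda$, and a finite $\delta$-net $A$ of $K$. For $a\in A$ define recursively

$$S_j(a)=\sum_{i=1}^j\ell^s_{b_i}(a,y_i),\qquad \pi_j(a)=\frac{e^{-\eta S_{j-1}(a)}}{\sum_{a'\in A}e^{-\eta S_{j-1}(a')}}.$$

Here $y_j$ is the first element of $Y$, in a fixed order, with $\Gamma^s(\pi_j,y_j)>\lambda'$. It exists by (6) and is a Borel function of $b_1,\dots,b_{j-1}$.

Let $Z_j=\sum_a\pi_j(a)\ell^s_{b_j}(a,y_j)$. By the choice of $y_j$,

$$E\big[e^{-Z_j/p}\mid b_1,\dots,b_{j-1}\big]\le e^{-\lambda'/p}.$$

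Therefore $C(Z_1+\dots+Z_N)\ge N\lambda'$.

The numbers $\ell^s_{b_j}(a,y_j)$, $a\in A$, lie in an interval of length $s$. Hoeffding's lemma [7, Lemma 2.2] gives

$$\log\sum_a e^{-\eta S_j(a)}-\log\sum_a e^{-\eta S_{j-1}(a)}\le-\eta Z_j+\eta^2s^2/8.$$

Sum over $j$, and use $\ell\ge\ell^s$ and the Lipschitz bound. This yields

$$h_N(y)\ge\min_{a\in A}S_N(a)-Ns\delta\ge\sum_{j=1}^NZ_j-\frac{\log|A|}{\eta}-N(\lambda'-\lambda).$$

Applying $C$ proves the lemma with $\gamma=\eta^{-1}\log|A|$. □

**Theorem 1.** Assume (A1) and (A2). Then there is a price rule $y^*$ such that

$$\bar v=\sup_Nd_N=\lim_{N\to\infty}d_N=\lim_{N\to\infty}d_N(y^*).$$

If (SP) is convex, this common value is $v$, the value of (DP). The value $+\infty$ is allowed.

**Proof.** By (A1), $\bar v\ge\min g_0>-\infty$. Choose real numbers $\lambda_q<\bar v$ increasing to $\bar v$, and take the corresponding rules and constants $\gamma_q$ from Lemma 3. Divide time into consecutive blocks of lengths

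$$N_q\ge\max\{1,\ q(\gamma_1+\dots+\gamma_{q+1})\}.$$

Let $y^*$ start the $q$-th rule afresh on the $q$-th block, and let $q(j)$ be the block containing period $j$. If $N$ lies in block $q+1$, then $N\ge N_q$, and Proposition 1(b) gives

$$d_N(y^*)\ge\frac1N\sum_{j=1}^N\lambda_{q(j)}-\frac1q .$$

The right side tends to $\bar v$. Since $d_N(y^*)\le d_N\le\bar v$, the first assertion follows.

Now let (SP) be convex, and let $(\pi,\nu)$ be feasible for $\bar v$ with $I(\nu)<\infty$. A closed convex function with compact level sets grows at least linearly. As $g_0\in L^1(\pi)$, the law $\pi$ has a barycenter $\bar x\in X$. By Jensen's inequality,

$$g_0(\bar x)\le\int g_0\,d\pi,\qquad g(\bar x,b)\le\int g(x,b)\,d\pi(x)\quad\nu\text{-a.e.}$$

The negative parts of $g(\bar x,\cdot)$ are $\nu$-integrable, by (4) and by (5) for the point mass at $\bar x$. Thus $(\bar x,\nu)$ is feasible for (DP) at no greater cost, and $v\le\bar v$. □

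**Remark 1.** Assumption (A2) cannot be omitted. Take $X=\mathbb R$, $g_0(x)=|x|$ and $g(x,b)=1-bx$, with $b$ standard normal. Then

$$v=\min_{x\neq0}\{|x|+p/(2x^2)\}>0.$$

Unless $y_1,\dots,y_N$ vanish almost surely, $|\sum y_jb_j|>N$ with positive probability. To see this, condition on the past at the last index for which $y_j$ does not vanish almost surely. On that event $h_N(y)=-\infty$. Hence $d_N=0$ for all $N$.

**Remark 2.** Compactness of the level sets cannot be omitted either. We adapt the classical duality gap example associated with Duffin. Let $b$ be uniform on $\{(0,0),(1,0),(0,1)\}$, and take

$$X=\mathbb R^2,\qquad g_0(x)=e^{x_2},\qquad g(x,b)=\big(\tfrac12+|x|-x_1\big)\mathbf 1-b.$$

Feasibility forces $x_2=0$ and makes $\nu$ uniform on the last two points. So $v=1+p\log\frac32$.

With the same $\nu$, both $g_0(x)$ and the violation $|x|-x_1$ can be made arbitrarily small. For fixed $N$ a rule takes finitely many values on the support. The proof of Proposition 1(a) therefore gives $d_N\le p\log\frac32$.

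This RHS program satisfies, at $x=0$, the componentwise condition (ii) of Theorem 3 in the report version of [3]. That condition is thus insufficient when the components of $b$ are dependent. Corollary 1 below gives the exact condition for zero gap with dual attainment.

## CHAPTER 4 - THE DUALITY GAP AFTER N PERIODS

We now drop (A1) and (A2) and assume instead:

**(B)** (SP) is convex, and $g(x,b)=c(x)+r(Tx,b)$. Here every $c_i$ is convex, $T$ is a linear map into a Euclidean space, $W$ is the closure of $T(X)$, and $r:W\times B\to\mathbb R^m$ is Borel. Every $r_i(\cdot,b)$ is $L$-Lipschitz.

For linear constraints $A(b)x\le a(b)$ one can take $c(x)=\bar Ax$, with $L$ a bound on the row norms of $A(b)-\bar A$. Nothing is then assumed about the law of $a(b)$.

Let $v(\varepsilon)$ be the value of (DP) with the constraint changed to $\int g(x,b)\,d\nu\le\varepsilon\mathbf 1$. For $R>0$, formula (3) gives

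$$v_R:=\inf_{\varepsilon\ge0}\{v(\varepsilon)+R\varepsilon\}=\inf_{x\in X}\max_{y\in Y_R}k(x,y)<\infty.\tag{7}$$

Following the usual terminology, (DP) is *calm with constant $R$* if $v$ is finite and $v(\varepsilon)\ge v-R\varepsilon$ for all $\varepsilon\ge0$. Equivalently, $v_R=v>-\infty$.

**Remark 3.** Under (B), with $v$ finite, each of the following conditions implies calmness. In both, $\delta>0$.

(i) The function $g_0$ is bounded below, and $g(\hat x,b)\le-\delta\mathbf 1$ for some $\hat x\in X$ and all $b$. Any $R\ge(g_0(\hat x)-\inf g_0)/\delta$ works.

(ii) For every $x$ there is $\hat\nu$ with $I(\hat\nu)\le J$ and $\int g(x,b)\,d\hat\nu\le-\delta\mathbf 1$. Any $R\ge pJ/\delta$ works.

Indeed, an $\varepsilon$-feasible pair $(x,\nu)$ becomes feasible when $x$ is mixed with $\hat x$, or $\nu$ with $\hat\nu$, with weight $\varepsilon/(\varepsilon+\delta)$.

For $\beta>0$, call $f:X\to\mathbb R$ *$\beta$-convex* if $f(x)-\frac\beta2|Tx|^2$ is convex. If such an $f$ is bounded below, then $Tx^q$ converges to one and the same point $\sigma(f)\in W$ along every minimizing sequence $(x^q)$, and

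$$f(x)\ge\inf f+\tfrac\beta2|Tx-\sigma(f)|^2.\tag{8}$$

Both facts follow from

$$\inf f\le tf(x)+(1-t)f(x')-\tfrac\beta2t(1-t)|Tx-Tx'|^2 .$$

Take $t=\frac12$ for the convergence. For (8), let $x'$ run through a minimizing sequence, divide by $t$, and let $t\downarrow0$.

Put $\kappa(w,y)=C(y^Tr(w,b))\in[-\infty,\infty)$. By Fatou's lemma, $\kappa$ is upper semicontinuous.

The next lemma chooses the price for one period. Freezing the first argument of $r$ at a point $w$ produces an RHS program. A fixed point argument then makes $w$ agree with the solution of that program.

**Lemma 4.** Assume (B) and $v_R>-\infty$. Suppose that $W$ is bounded or that $T$ is the identity. Let $a\in\mathbb R$ and $\Phi:X\to[a,\infty)$, with $\Phi+g_0$ being $\beta$-convex. Then some $(w,y)\in W\times Y_R$ satisfies

$$\Phi(x)+g_0(x)+y^Tc(x)+\kappa(w,y)\ \ge\ a+v_R+\tfrac\beta2|Tx-w|^2\qquad(x\in X).\tag{9}$$

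For any such pair, $\kappa(w,y)$ is finite and, for all $x$ and $b$,

$$\Phi(x)+\ell_b(x,y)\ \ge\ a+v_R-\frac{R^2L^2}{2\beta}+y^Tr(w,b)-\kappa(w,y).\tag{10}$$

**Proof.** Put

$$\Psi_y=\Phi+g_0+y^Tc,\qquad J_w(x)=\max_{y\in Y_R}\{\Psi_y(x)+\kappa(w,y)\}.$$

The function $J_w$ is finite and $\beta$-convex. The Lipschitz condition and (7) give

$$|J_w(x)-J_{w'}(x)|\le RL|w-w'|,\qquad J_w(x)\ge a+v_R-RL|Tx-w|.\tag{11}$$

Moreover $J_w$ is bounded below. This follows from (11) if $W$ is bounded, and from strong convexity if $T$ is the identity.

Let $\tau(w)=\sigma(J_w)$. Apply (8) for $J_w$ along a minimizing sequence of $J_{w'}$. With (11) this gives

$$\tfrac\beta2|\tau(w)-\tau(w')|^2\le2RL|w-w'|.$$

So $\tau:W\to W$ is continuous.

Next, the set $\mathcal N=\mathcal N_{r(w,\cdot)}$ does not depend on $w$. The function

$$\Lambda(x,\nu,y)=\Psi_y(x)+pI(\nu)+y^T\!\!\int r(w,b)\,d\nu$$

is finite and convex in $(x,\nu)\in X\times\mathcal N$, and affine in $y\in Y_R$. By Lemma 1, $J_w(x)=\inf_\nu\max_y\Lambda$. The minimax theorem and (2) therefore give $y(w)\in Y_R$ with

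$$\inf J_w=\inf\Psi_{y(w)}+\kappa(w,y(w)).\tag{12}$$

Both terms on the right are finite. Since $\Psi_{y(w)}+\kappa(w,y(w))\le J_w$, every minimizing sequence of $J_w$ also minimizes $\Psi_{y(w)}$. Hence

$$\tau(w)=\sigma(\Psi_{y(w)}).\tag{13}$$

The range of $\tau$ is bounded. This is clear if $W$ is bounded. If $T$ is the identity, take subgradients of $\Phi+g_0$ and of the $c_i$ at a point $x^\circ$ in the relative interior of $X$. They give a constant $A$, independent of $y\in Y_R$, with

$$\Psi_y(x)\ge\Psi_y(x^\circ)-A|x-x^\circ|+\tfrac\beta2|x-x^\circ|^2.$$

By (13), $|\tau(w)-x^\circ|\le2A/\beta$.

Brouwer's theorem, applied on the closed convex hull of $\tau(W)$, now gives a point $w=\tau(w)$. Evaluating the second inequality of (11) along a minimizing sequence gives $\inf J_w\ge a+v_R$. With $y=y(w)$, inequality (9) follows from (12), (13), and (8) applied to $\Psi_y$.

Finally, (9) excludes $\kappa(w,y)=-\infty$. Inequality (10) follows from (9) because

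$$y^Tr(Tx,b)\ge y^Tr(w,b)-RL|Tx-w|,\qquad \tfrac\beta2u^2-RLu\ge-\frac{R^2L^2}{2\beta}.\qquad\square$$

**Theorem 2.** Assume (B), and let $R>0$ satisfy $v_R>-\infty$. Fix $N\ge1$.

(a) If $W$ lies in a ball of radius $D$, then some price rule with values in $Y_R$ satisfies

$$d_N(y)\ge v_R-\frac{RLD}{\sqrt N}.$$

In particular, if (DP) is calm with constant $R$, then

$$0\le v-d_N\le\frac{RLD}{\sqrt N}.\tag{14}$$

(b) Suppose that $T$ is the identity and $g_0-\frac\alpha2|\cdot|^2$ is convex, with $\alpha>0$. The set $X$ may be unbounded. Then some price rule with values in $Y_R$ satisfies

$$d_N(y)\ge v_R-\frac{R^2L^2(1+\log N)}{2\alpha N}.$$

**Proof.** In case (a), let $w_0$ be the center of the ball. Put $\Phi_0(x)=\frac\beta2|Tx-w_0|^2$ and $\beta_j=\beta$, where $\beta>0$ is chosen below. In case (b), put $\Phi_0=0$ and $\beta_j=j\alpha$. In both cases let $a_0=0$.

Given $b_1,\dots,b_{j-1}$, choose $(w_j,y_j)$ satisfying (9) for $(\Phi_{j-1},a_{j-1},\beta_j)$. Then set

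$$\Phi_j=\Phi_{j-1}+\ell_{b_j}(\cdot,y_j),\qquad Z_j=y_j^Tr(w_j,b_j)-\kappa(w_j,y_j),$$

$$a_j=a_{j-1}+v_R-\frac{R^2L^2}{2\beta_j}+Z_j.$$

By (10), $\Phi_j\ge a_j$. Since (SP) is convex, $\Phi_j+g_0$ is $\beta_{j+1}$-convex. Lemma 4 therefore applies at every step.

We check inductively that the choices can be made Borel. When $\kappa(w,y)$ is finite, the difference of the two sides of (9) is a finite convex function of $x$. Such a function is nonnegative on $X$ once it is nonnegative on a countable dense subset of the relative interior. Hence the set of tuples $(b_1,\dots,b_{j-1},w,y)$ satisfying (9) is Borel. Its sections in $(w,y)$ are nonempty. They are closed, hence $\sigma$-compact, because $\kappa$ is upper semicontinuous. The selection theorem applies.

By the definition of $\kappa$, $E[e^{-Z_j/p}\mid b_1,\dots,b_{j-1}]=1$. Thus $C(Z_1+\dots+Z_N)=0$. Since $h_N(y)\ge a_N-\sup\Phi_0$, we obtain

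$$Nd_N(y)\ge Nv_R-\sum_{j=1}^N\frac{R^2L^2}{2\beta_j}-\sup\Phi_0 .$$

This proves (b). In case (a), $\sup\Phi_0\le\beta D^2/2$. If $LD>0$, take $\beta=RL\sqrt N/D$. If $LD=0$, then $r(Tx,b)$ does not depend on $x$. We may then rewrite the program with $T=0$ and $L=D=0$, and any $\beta$ works. The left inequality in (14) is Proposition 1(a). □

Ben-Tal's duality is recovered as a special case, with no moment or nondegeneracy assumption on $b$.

**Corollary 1.** Let (SP) be convex with $g(x,b)=c(x)-b$, and let $v$ be finite. Then

$$U(v)=\max_{y\ge0}EU\Big(\inf_{x\in X}\ell_b(x,y)\Big)$$

if and only if (DP) is calm.

**Proof.** For sufficiency, use Theorem 2(a) with $T=0$, $L=D=0$ and $N=1$. Conversely, suppose the identity holds with maximizer $y$. If $(x,\nu)$ is $\varepsilon$-feasible, then (2) gives

$$v\le k(x,y)\le g_0(x)+pI(\nu)+\varepsilon\mathbf 1^Ty.\qquad\square$$

In this RHS case $v(\cdot)$ is convex. Calmness therefore holds if $c(\hat x)<\int b\,d\hat\nu$ for some $\hat x\in X$ and some $\hat\nu$ of finite entropy. When the components of $b$ are independent, Ben-Tal's condition $c(\hat x)<b_{\max}$ supplies such a law: condition $\mu$ on a bounded box of positive probability lying above $c(\hat x)$.

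## CHAPTER 5 - SHARPNESS OF THE BOUNDS

The constant in (14) cannot be improved at any horizon. The proof uses orthogonal increments, as do lower bounds for online linear optimization [1].

**Proposition 2.** Fix $N\ge1$ and $p,R,L,D>0$. Consider all programs that satisfy (B), have $W$ in a ball of radius $D$, and are calm with constant $R$. The supremum of $v-d_N$ over these programs, in all dimensions, is $RLD/\sqrt N$.

**Proof.** Let $x=(t,w)$, with $t\in\mathbb R$, $w\in\mathbb R^l$ and $|w|\le D$, and put $Tx=w$. Let $b$ be uniform on $\{\pm e_1,\dots,\pm e_l\}$, and take

$$g_0(x)=Rt,\qquad g(x,b)=Lb^Tw-t.$$

Then $v(\varepsilon)=v-R\varepsilon$. By (2) and the inequality $\sum_i(\cosh u_i-1)\le\cosh|u|-1$,

$$0\ge v=\inf_{|w|\le D}C(RLb^Tw)\ge-p\log\Big(1+\frac{\cosh(RLD/p)-1}{l}\Big).$$

So the program is calm with constant $R$, and $v\to0$ as $l\to\infty$.

A rule with $d_N(y)>-\infty$ must satisfy $\sum y_j=NR$ almost surely, because $t$ is free. Then $h_N(y)=-LD\,|\sum y_jb_j|\le0$. With probability at least $1-N^2/l$ the $b_j$ are mutually orthogonal. In that case

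$$\Big|\sum y_jb_j\Big|=\Big(\sum y_j^2\Big)^{1/2}\ge R\sqrt N.$$

Since $C(Z)\le EZ$, we get $d_N\le-(1-N^2/l)RLD/\sqrt N$. Let $l\to\infty$ and use (14). □

The order $N^{-1/2}$ already occurs for one fixed linear program. The same program shows that the prices must respond to the observations.

**Proposition 3.** Let $X=[1,2]$, $g_0=0$ and $g(x,b)=bx$, where $\Pr(b=\pm1)=e^{\pm a}/(2\cosh a)$ and $a>0$. Then $v=p\log\cosh a$, and for every $N$ we have $d_N<v$ and

$$\frac{pa}{3\sqrt{3N}}-\frac{p\log2}{N}\ \le\ v-d_N\ \le\ \frac{pa}{2\sqrt N}.\tag{15}$$

Every rule that ignores the observations satisfies, for all $N$,

$$d_N(y)\le\sup_{z\ge0}\inf_{x\in X}k(x,z)=v-p\log\cosh(a/3).\tag{16}$$

**Proof.** Direct computation gives

$$k(x,z)=p\log\cosh a-p\log\cosh(a-xz/p).$$

The uniform law on $\{\pm1\}$ is feasible and has entropy $\log\cosh a$. Taking $z=pa/x$ in (7) shows that $v_R=v=p\log\cosh a$ for $R=pa$. The upper bound in (15) is (14) with $L=1$ and $D=\frac12$.

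For deterministic $y_j$ with average $\bar y$, independence and the concavity of $k(x,\cdot)$ give $d_N(y)\le\inf_xk(x,\bar y)$. This is largest at $\bar y=2pa/3$, which proves (16).

For the lower bound, fix any rule. Let $Q$ be uniform on $\{\pm1\}^N$, and put $S=\sum b_j$ and $M=\sum y_jb_j$. Then

$$E_QM=0,\qquad \frac{d\mu^N}{dQ}=\frac{e^{aS}}{(\cosh a)^N}.$$

Let $\xi=1$ if $S>0$ and $\xi=2$ otherwise, so that $h_N(y)\le\xi M$. The $Q$-density

$$f=\frac{1+1_{\{S>0\}}}{1+Q(S>0)}$$

is at most 2, and $f\xi$ is constant. Hence $E_Q[f\xi M]=0$, and Jensen's inequality gives

$$\log Ee^{-h_N(y)/p}\ge-N\log\cosh a+aE_Q[fS]-\log2 .$$

By symmetry, $E_Q[fS]\ge\frac13E_Q|S|$. By Hölder's inequality,

$$E_Q|S|\ge(E_QS^2)^{3/2}(E_QS^4)^{-1/2}\ge\sqrt{N/3}.$$

This proves (15). Finally, $d_N\le d_{qN}<v$ for large $q$, by Proposition 1(b) and (15). □

The logarithm in Theorem 2(b) is also necessary. The argument is the standard mutual information bound for universal coding; compare [19].

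**Proposition 4.** There is a calm program satisfying the hypotheses of Theorem 2(b) for which

$$v-d_N\ge\frac{p\log N}{2N}-O(1/N).$$

**Proof.** Let $X=[0.9,1]$, let $b$ be uniform on $\{\pm1\}$, and take

$$g_0(x)=p(\log\cosh x-x\tanh x),\qquad g(x,b)=x\tanh x-bx.$$

On $X$ we have $\frac12<x\tanh x<1$. Therefore

$$g_0''=p\,\frac{2x\tanh x-1}{\cosh^2x}>0,\qquad (x\tanh x)''=2\,\frac{1-x\tanh x}{\cosh^2x}>0.$$

So (B) holds with $L=1$, and $g_0$ is strongly convex.

The law $\nu_x(\pm1)=e^{\pm x}/(2\cosh x)$ satisfies

$$\int g(x,b)\,d\nu_x=0,\qquad g_0(x)+pI(\nu_x)=0.$$

Also $k(x,p)=0$ for all $x$. By (7), $v=v_R=0$ for $R=p$.

Draw $\xi\in X$ so that $\tanh\xi$ is uniformly distributed on $[\tanh0.9,\tanh1]$. Given $\xi$, draw the $b_j$ independently from $\nu_\xi$. Write $\tilde E$ for expectation in this model, and let $\mathcal H$ be the entropy of the law of $(b_1,\dots,b_N)$ relative to $\mu^N$. For every rule, $\tilde E[y_jg(\xi,b_j)]=0$. By (2), applied to $\mu^N$,

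$$C(h_N(y))\le\tilde Eh_N(y)+p\mathcal H\le N\tilde Eg_0(\xi)+p\mathcal H=-p\big(N\tilde EI(\nu_\xi)-\mathcal H\big).$$

By the chain rule for relative entropy, the last bracket is the mutual information between $\xi$ and the sample.

The sample mean estimates $\tanh\xi$ with mean square error at most $1/N$. The normal law maximizes differential entropy for a given second moment. So the conditional differential entropy of $\tanh\xi$, given the sample, is at most $-\frac12\log N+O(1)$. Its unconditional differential entropy is a finite constant. The mutual information is therefore at least $\frac12\log N-O(1)$. □

## REFERENCES

[1] Abernethy, J., Bartlett, P.L., Rakhlin, A. and Tewari, A. [2008]: "Optimal Strategies and Minimax Lower Bounds for Online Convex Games", Proc. Conference on Learning Theory.

[2] Aumann, R.J. and Maschler, M. [1995]: *Repeated Games with Incomplete Information*, MIT Press.

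[3] Ben-Tal, A. [1983]: "The Entropic Penalty Approach to Stochastic Programming", Research Report CCS 454, University of Texas at Austin. Journal version: Math. Oper. Res., Vol. 10 (1985), pp. 263-279. Theorem numbers refer to the report.

[4] Ben-Tal, A. and Teboulle, M. [1986]: "Expected Utility, Penalty Functions, and Duality in Stochastic Nonlinear Programming", Management Sci., Vol. 32, pp. 1445-1466.

[5] Ben-Tal, A. and Teboulle, M. [1987]: "Penalty Functions and Duality in Stochastic Programming via φ-Divergence Functionals", Math. Oper. Res., Vol. 12, pp. 224-240.

[6] Ben-Tal, A. and Teboulle, M. [2007]: "An Old-New Concept of Convex Risk Measures: The Optimized Certainty Equivalent", Math. Finance, Vol. 17, pp. 449-476.

[7] Cesa-Bianchi, N. and Lugosi, G. [2006]: *Prediction, Learning, and Games*, Cambridge University Press.

[8] Csiszár, I. [1975]: "I-Divergence Geometry of Probability Distributions and Minimization Problems", Ann. Probab., Vol. 3, pp. 146-158.

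[9] Fan, K. [1953]: "Minimax Theorems", Proc. Nat. Acad. Sci. U.S.A., Vol. 39, pp. 42-47.

[10] Freund, Y. and Schapire, R.E. [1999]: "Adaptive Game Playing Using Multiplicative Weights", Games Econom. Behav., Vol. 29, pp. 79-103.

[11] Hazan, E., Agarwal, A. and Kale, S. [2007]: "Logarithmic Regret Algorithms for Online Convex Optimization", Machine Learning, Vol. 69, pp. 169-192.

[12] Jiang, N. and Xie, W. [2024]: "On Tractability, Complexity, and Mixed-Integer Convex Programming Representability of Distributionally Favorable Optimization", arXiv:2401.17899.

[13] Kechris, A.S. [1995]: *Classical Descriptive Set Theory*, Springer.

[14] Mak, W.-K., Morton, D.P. and Wood, R.K. [1999]: "Monte Carlo Bounding Techniques for Determining Solution Quality in Stochastic Programs", Oper. Res. Lett., Vol. 24, pp. 47-56.

[15] Neyman, A. [2012]: "The Maximal Variation of Martingales of Probabilities and Repeated Games with Incomplete Information", arXiv:1208.3164.

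[16] Rakhlin, A. and Sridharan, K. [2013]: "Online Learning with Predictable Sequences", Proc. Conference on Learning Theory.

[17] Rakhlin, A. and Sridharan, K. [2015]: "On Equivalence of Martingale Tail Bounds and Deterministic Regret Inequalities", arXiv:1510.03925.

[18] Ram, A. and Ramdas, A. [2026]: "The Optimal Betting Wealth Growth Rate", arXiv:2604.25280.

[19] Rissanen, J. [1984]: "Universal Coding, Information, Prediction, and Estimation", IEEE Trans. Inform. Theory, Vol. 30, pp. 629-636.

[20] Royset, J.O., Chen, L.L. and Eckstrand, E. [2022]: "Rockafellian Relaxation and Stochastic Optimization under Perturbations", arXiv:2204.04762.
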